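# Persistent Monitoring with Fast Agents: The Price of Mobility and a Criterion for Exactly Optimal Tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical mobile agents that observe $M$ fixed targets with linear stochastic states. The signal-to-noise ratio decays linearly with distance, and the cost is the long-run mean squared error of the Kalman–Bucy filters plus a control effort. Assuming detectability and positive definite noise, we determine the optimal cost over all trajectories, periodic or not, to second order as the agents become highly mobile and the other data stay fixed. It exceeds the static sensor allocation bound by $(V^*+o(1))v^{-2/3}$ under a speed bound $v\to\infty$, and by $(V^*+o(1))\beta^{1/3}$ under an effort weight $\beta\to0$. In each case $V^*$ is the value of a routing problem on finitely many sites. This holds in every dimension, and sensing regions may overlap. We then consider bounded speed without effort penalty, with disjoint sensing regions, fractional nonresonant loads and unobstructed shortest tours. There the routing problem decides, up to a boundary case, whether a traveling salesman tour shared by all agents is *exactly* optimal at every large speed. It is so on an open set of instances, which contains identical targets on Hamiltonian lattice patches when $N<M$ are coprime. Finally, if $V^*>0$ and speed is unbounded, the best Fourier curves with the first $K$ harmonics have excess cost of order $\beta^{1/3}+1/K$ for small $\beta$ and large $K$.

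## I. Introduction

In persistent monitoring, a small team of mobile sensors must keep estimating the states of a larger set of targets. The uncertainty about a target grows while no agent is near it, so every trip between targets costs observation time. Pinto, Andersson, Hendrickx and Cassandras [1] formulated this problem with Kalman–Bucy filters and distance-dependent sensing. Their method restricts the agents to periodic trajectories, starts from a multiple traveling salesman (MTSP) solution, and improves it by gradient descent. It leaves open what the globally optimal cost is, whether a periodic trajectory attains it, and whether a salesman's visiting order is the right one.

The problem lies between sensor allocation and vehicle routing. If sensors could switch targets instantly, the optimum would be given by a static convex program, which Le Ny, Feron and Dahleh [2] showed is approached by ever faster switching. Mobile agents cannot switch in this way, because they would spend all their time traveling. We call the resulting excess over the static bound the *price of mobility*.

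Several partial results on optimal trajectories are known. For discrete-time sensor scheduling, periodic schedules approximate the optimum arbitrarily well [3]. For a worst-case cost on a network, [4] proves that the shortest tour is best among single-agent periodic sequences that visit each target once. That work treats teams by assuming that no target is shared. Periodic trajectories in partitioned environments are optimized in [5]. Cyclic patrols have been compared with unrestricted ones for the maximum revisit time [6], [7], a cost that involves neither filtering nor dwelling.

This paper gives three results for the model of [1] with identical agents.

1. Theorem 1 expands the globally optimal cost for highly mobile agents. It covers any dimension, any numbers of agents and targets, vector states and overlapping sensing regions. The second-order coefficient is the value of a routing problem that contains no Riccati dynamics. To this order, it suffices to move between finitely many sites and dwell at them.
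2. Theorem 2 passes from asymptotic to exact optimality, for bounded speed and no effort penalty. It assumes disjoint sensing regions, loads in $(0,1)$ with no integer partial sum, and unobstructed shortest tours. If a tour solves the routing problem robustly, then at every large speed one periodic tour shared by the whole team is optimal among all policies. If no tour solves it, such a policy is not optimal at large speeds. We verify the criterion on an open set of instances.
3. Theorem 3 finds the exact order of the excess cost of the Fourier curves proposed in [1], whenever the routing value is positive.

The information form of the filter, on which our analysis rests, also underlies the convex program in [2]. We add a storage function to the cost, as is done in economic model predictive control [8]. The resulting functional resembles those of phase transition theory. Our travel cost is a weighted geodesic distance of the kind found in [9]. The closest mathematical precedent is Müller's theorem [10], which gives a two-thirds law and exact periodicity for a scalar two-phase energy. Paying for perturbation errors with the cost of leaving a periodic orbit is a standard idea in ergodic optimization [11].

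Section II states the problem. Section III derives the expansion, and Section IV treats exact optimality of tours. Section V discusses Fourier curves, and Section VI concludes. Three technical proofs are in the appendices.

## II. Problem Formulation

Targets $i=1,\dots,M$ are located at points $x_i\in\mathbb R^P$. Agents $j=1,\dots,N$ move according to $\dot s_j=u_j$ with $|u_j|\le v$, where $v\in(0,\infty]$. The target states and the observations satisfy

$$\dot\phi_i=A_i\phi_i+\omega_i,\qquad z_{i,j}=\gamma_i(s_j)H_i\phi_i+\nu_{i,j},\tag{1}$$

where $\omega_i$ and $\nu_{i,j}$ are independent white noises with intensities $Q_i$ and $R_i$. The sensing model is

$$\gamma_i^2(s)=\left(1-|s-x_i|/r_i\right)_+ .\tag{2}$$

Write $\Gamma(s)=(\gamma_i^2(s))_{i\le M}$, $\eta(t)=\sum_j\Gamma(s_j(t))$ and $G_i=H_i'R_i^{-1}H_i$. The covariance of the Kalman–Bucy filter obeys

$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i\Omega_iG_i\Omega_i .\tag{3}$$

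A *policy* is a choice of locally square integrable controls that respect the speed bound. For $\beta\ge0$, its cost is

$$J=\limsup_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}\Big(\sum_i\operatorname{tr}\Omega_i+\beta\sum_j|u_j|^2\Big)dt.\tag{4}$$

We denote by $J^*$ the infimum over all policies. The following assumptions hold throughout.

**Assumption 1.** Each pair $(A_i,H_i)$ is detectable, and $H_i\neq0$.

**Assumption 2.** The matrices $Q_i$, $R_i$ and $\Omega_i(0)$ are positive definite.

We use two standard properties of (3).

- Increasing $\eta_i$ pointwise cannot increase $\Omega_i$ [1, Lemma 1].
- If $\eta_i$ is periodic and positive on some interval, all positive definite solutions converge to one periodic solution [1, Prop. 2]. The same is true if $\eta_i\equiv0$ and $A_i$ is Hurwitz.

The letters $c$ and $C$ denote positive constants that may depend on the instance, but not on the policy or on the small parameter $\varepsilon$ introduced below.

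## III. Optimal Cost for Highly Mobile Agents

### A. Static Allocation and an Exact Cost Decomposition

Let $f_i(a)$ be the trace of the positive definite equilibrium of (3) for $\eta_i\equiv a>0$. If $A_i$ is Hurwitz, this also defines $f_i(0)$. Otherwise $f_i(a)\to\infty$ as $a\to0$, since a finite limit would give a positive definite solution of the Lyapunov equation, and we set $f_i(0)=\infty$. The static allocation problem is

$$J_0=\min\Big\{\sum_if_i(p_i):\ p\in N\operatorname{conv}\Gamma(\mathbb R^P)\Big\}.\tag{5}$$

Let $p$ be a minimizer. We call $p_i$ the *load* of target $i$. Let $\bar\Omega_i$ be the corresponding equilibrium, and put $\bar Y_i=\bar\Omega_i^{-1}$ and $F_i=A_i+Q_i\bar Y_i$. Since

$$\bar Y_iF_i+F_i'\bar Y_i=\bar Y_iQ_i\bar Y_i+p_iG_i\succ0,$$

the matrix $-F_i$ is Hurwitz. We may therefore define $\Lambda_i\succ0$ and $\lambda_i>0$ by

$$F_i\Lambda_i+\Lambda_iF_i'=\bar\Omega_i^2,\qquad\lambda_i=\operatorname{tr}(\Lambda_iG_i).\tag{6}$$

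Write $\mathcal L_iX=XF_i+F_i'X$. By (3), the deviation $X_i=\Omega_i^{-1}-\bar Y_i$ satisfies

$$\dot X_i=(\eta_i-p_i)G_i-\mathcal L_iX_i-X_iQ_iX_i.\tag{7}$$

Differentiating the equilibrium of (7) gives $df_i/da=-\lambda_i$ at $a=p_i$. Put $\pi(s)=\sum_i\lambda_i\gamma_i^2(s)$. The optimality condition for (5) is then $\sum_i\lambda_ip_i=N\max\pi$. The function

$$\Phi(s)=\max\pi-\pi(s)\ge0$$

measures the sensing value that an agent gives up by being at $s$. Finally, define

$$L_i=\operatorname{tr}(\Lambda_iX_iQ_iX_i)+\operatorname{tr}(\bar\Omega_iX_i\Omega_iX_i\bar\Omega_i)\ \ge\ c\operatorname{tr}(X_i^2).$$

**Proposition 1.** *Every policy satisfies*

$$J=J_0+\limsup_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}\Big(\sum_iL_i+\sum_j\big(\Phi(s_j)+\beta|u_j|^2\big)\Big)dt.\tag{8}$$

*Moreover, every limit point $\bar\eta$ of the time averages of $\eta$ satisfies*

$$|\bar\eta-p|\le C\big(\sqrt{J-J_0}+J-J_0\big).\tag{9}$$

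*Proof.* Two uses of the resolvent identity give

$$\Omega_i=\bar\Omega_i-\bar\Omega_iX_i\bar\Omega_i+\bar\Omega_iX_i\Omega_iX_i\bar\Omega_i.$$

By (6), $\operatorname{tr}(\Lambda_i\mathcal L_iX_i)=\operatorname{tr}(\bar\Omega_i^2X_i)$. Combining these relations with (7) yields

$$\operatorname{tr}\Omega_i-\operatorname{tr}\bar\Omega_i=L_i-\lambda_i(\eta_i-p_i)+\frac d{dt}\operatorname{tr}(\Lambda_iX_i).\tag{10}$$

The matrix $X_i$ is bounded, because $y=\operatorname{tr}\Omega_i^{-1}$ satisfies $\dot y\le C+Cy-cy^2$. Also, $-\sum_i\lambda_i(\eta_i-p_i)=\sum_j\Phi(s_j)$. Summing and averaging (10) proves (8). Averaging (7) and using the Cauchy–Schwarz inequality proves (9). ∎

Applied to equilibria, (10) also shows that $f_i$ is strictly convex. Hence $p$ is unique.

### B. Dwelling Sites and the Routing Problem

By (8), a nearly optimal team that can move cheaply should stay close to the set $\mathcal Z=\{\Phi=0\}$.

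**Lemma 1.** *The set $\mathcal Z$ is a finite union of points and segments, and $\Gamma$ is affine on each segment.*

*Proof.* The function $\pi$ is the maximum, over sets $I$ of targets, of the concave functions $\pi_I=\sum_{i\in I}\lambda_i(1-|s-x_i|/r_i)$. Thus $\mathcal Z$ is the union of the compact convex sets $\{\pi_I=\max\pi\}$. On such a set, $\gamma_i^2$ equals $1-|s-x_i|/r_i$ for $i\in I$ and vanishes for $i\notin I$. Concave functions with a constant sum are affine. The function $|s-x_i|$ is affine on a convex set only if that set lies on a ray from $x_i$. ∎

We call these points, together with the endpoints of these segments, the *sites*. By a *component* we mean a connected component of $\mathcal Z$.

To treat speed bounds and effort penalties together, fix $v_0\in(0,\infty]$ and $\beta_0\ge0$ with $(v_0,\beta_0)\ne(\infty,0)$. Let

$$v=v_0\varepsilon^{-3},\qquad\beta=\beta_0\varepsilon^6,\qquad\varepsilon\to0.\tag{11}$$

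The travel cost between sites $a$ and $b$ is

$$d(a,b)=\inf\int\big(\Phi(s)+\beta_0|\dot s|^2\big)dt,$$

where the infimum is over paths from $a$ to $b$ of finite duration with $|\dot s|\le v_0$. The two main cases are:

- a pure speed bound, $(v_0,\beta_0)=(1,0)$, where $\varepsilon^2=v^{-2/3}$ and $d=\inf\int\Phi\,|ds|$;
- a pure effort penalty, $(v_0,\beta_0)=(\infty,1)$, where $\varepsilon^2=\beta^{1/3}$ and $d=\inf\int2\sqrt\Phi\,|ds|$.

The function $d$ is a pseudometric. It vanishes within a component, where an agent can move slowly along $\mathcal Z$. It is positive between different components, since a path joining them crosses a shell on which $\Phi\ge c$.

On collections $\xi=(\xi_i)$ of symmetric matrices, we use the Hilbert norm

$$\|\xi\|^2=\sum_i\Big(\operatorname{tr}(\Lambda_i\xi_iQ_i\xi_i)+\operatorname{tr}(\bar\Omega_i\xi_i\bar\Omega_i\xi_i\bar\Omega_i)\Big).$$

Let $w_i>0$ be the $i$-th summand evaluated at $\xi_i=G_i$, and write $|Z|_w^2=\sum_iw_iZ_i^2$. The orthogonal decomposition $\xi_i=Z_iG_i+\xi_i^\perp$ gives $\|\xi\|^2=|Z|_w^2+\|\xi^\perp\|^2$.

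A *schedule* is a finite cyclic list of placements $\sigma=(\sigma_1,\dots,\sigma_N)$ of the agents on sites. The placements are held for nonnegative durations with sum $T>0$, and the mean of $\sum_j\Gamma(\sigma_j)$ must equal $p$. Schedules exist, because the optimality condition for (5) implies $p\in N\operatorname{conv}\Gamma(\mathcal Z)$.

Given a schedule, let $Z$ be the zero-mean primitive of $\sum_j\Gamma(\sigma_j)-p$. Thus $Z_i$ is the amount by which target $i$ is ahead of its share of observation. The *routing problem* is

$$V^*=\inf_{\text{schedules}}\ \frac1T\Big(\int_0^T|Z|_w^2\,dq+\sum_{\text{moves }a\to b}d(a,b)\Big).\tag{12}$$

### C. Expansion of the Optimal Cost

Introduce the time $q=t/\varepsilon$ and the state $\xi=X/\varepsilon$. Equation (7) becomes

$$\frac{d\xi_i}{dq}=(\eta_i-p_i)G_i-\varepsilon\mathcal L_i\xi_i-\varepsilon^2\xi_iQ_i\xi_i.\tag{13}$$

Let $e(q)$ be $\varepsilon^{-2}$ times the integrand in (8). Then $(J-J_0)/\varepsilon^2$ is the upper mean of $e$, and $e\ge c\|\xi\|^2$.

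We need two lemmas, both proved in Appendix A. The first evaluates rapidly repeated trajectories.

**Lemma 2.** *Let $\eta^\varepsilon$ be generated by trajectories with a fixed period in $q$. Suppose that its mean is $p+O(\varepsilon^2)$ and that it converges in $L^1$ over a period to $\eta$. Then the mean of $\varepsilon^{-2}\sum_iL_i$ converges to the mean of $|Z|_w^2$, where $Z$ is the zero-mean primitive of $\eta-p$.*

The second describes limits of arbitrary policies. In a *limit path*, each agent occupies a component at each time. It changes component through an ordered, locally finite list of moves, which may be simultaneous. A move from $a$ to $b$ carries a *price* of at least $d(a,b)$. The state $\xi^\perp$ is constant, and

$$dZ/dq=\sum_jg_j-p,$$

where $g_j(q)$ lies in the convex hull of the values of $\Gamma$ on the component of agent $j$. The *cost* of a limit path is $\int\|\xi\|^2dq$ plus the prices of its moves.

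**Lemma 3.** *Consider a sequence of policies with $\varepsilon\to0$.*

*(a) If $\int e\,dq$ is bounded on intervals of bounded length, then along a subsequence the states converge uniformly, and the move times converge, to those of a limit path. Its cost is at most $\liminf\int e\,dq$.*

*(b) Suppose that the mean of $e$ is at most $V+o(1)$ on intervals whose lengths tend to infinity. Then suitable subintervals converge to a limit path on $(0,\infty)$ whose cost on $(0,n)$ is at most $Vn$ for every integer $n$.*

**Theorem 1.** *Under Assumptions 1 and 2 and the scaling (11),*

$$J^*=J_0+\varepsilon^2V^*+o(\varepsilon^2).$$

*Periodic policies that move between sites and dwell at them attain this value up to $o(\varepsilon^2)$. Moreover, $V^*=0$ if and only if*

$$p\in\operatorname{conv}\Gamma(\mathcal Z_1)+\dots+\operatorname{conv}\Gamma(\mathcal Z_N)\tag{14}$$

*for some components $\mathcal Z_1,\dots,\mathcal Z_N$, not necessarily distinct.*

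*Proof.* **Upper bound.** Fix a schedule. By the triangle inequality, we may delete its placements of zero duration. Run it in the time $q$, and realize each move by a fixed nearly optimal path for $d$, accelerated by the factor $\varepsilon^{-3}$.

This respects the speed bound. Each move lasts $O(\varepsilon^2)$ in $q$, and its contribution to the agent terms of $\int e\,dq$ is exactly the cost of the chosen path. Lemma 2 evaluates the remaining terms. Hence $\limsup(J^*-J_0)/\varepsilon^2\le V^*$.

**Lower bound.** Take policies with $\varepsilon\to0$ and $(J-J_0)/\varepsilon^2\to V<\infty$, and consider the limit path given by Lemma 3(b). Its cost bound provides times $q_k\to\infty$ along which $Z(q_k)$ converges.

Fix $\delta>0$. Discarding some initial terms, we have $|Z(q_k)-Z(q_1)|\le\delta$ for all $k$. For large $k$, the mean cost on $[q_1,q_k]$ is at most $V+\delta$. On this interval, replace each $g_j$ by rapid switching among the sites of the current component. These switches are free, and they can be chosen to change $Z$ by at most $\delta$.

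Let $h_\sigma$ be the total time now spent in placement $\sigma$. Then

$$\Big|\sum_\sigma h_\sigma\Big(\sum_j\Gamma(\sigma_j)-p\Big)\Big|\le C\delta.$$

Hoffman's bound [12] states that the distance to the solution set of a fixed consistent system of linear inequalities is at most a constant times the residual. We can therefore change the $h_\sigma$ by $O(\delta)$, keeping them nonnegative, so that this sum vanishes.

Make these changes by shortening existing placements and appending new ones at the end. This alters $Z$ by $O(\delta)$, adds a bounded number of moves, and produces a schedule. Subtracting the mean of $Z$ only lowers its cost. Letting $k\to\infty$ gives $V^*\le V+O(\delta)$, and hence $V^*\le V$.

**Positivity.** If (14) holds, some schedule has only free moves. Shrinking its period shows that $V^*=0$.

Otherwise $p$ has positive distance from each of the finitely many convex sets in (14), so every schedule has a move of positive cost. Between consecutive such moves, $Z$ advances at speed at least $c$ in a fixed direction. An interval of length $h$, together with the move that ends it, therefore costs at least $c(h^3+1)\ge ch$. Thus $V^*>0$. ∎

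When the sensing regions are disjoint, each component is a single target. Then $V^*=0$ exactly when all loads are integers, and in that case parking the agents is optimal.

## IV. Exactly Optimal Tours with Speed Bounds

In this section $\beta=0$ and $v=\varepsilon^{-3}$. We look for a policy that attains $J^*$ with no error term.

### A. Convoys and the Optimality Criterion

**Assumption 3.** The closed sensing balls $\{|s-x_i|\le r_i\}$ are disjoint.

**Assumption 4.** All loads lie in $(0,1)$, and no nonempty proper subset of the targets has an integer total load.

Under these assumptions $\sum_ip_i=N$, all the $\lambda_i$ equal one number $\lambda$, and the sites are the targets. We write $d_{ik}=d(x_i,x_k)$. A *tour* is a directed cycle that passes once through each target. Let $D$ be the least $d$-length of a tour.

**Assumption 5.** There is $\kappa>0$ with the following property. If $(i,k)$ is an edge of a shortest tour, every path from $x_i$ to $x_k$ that meets a third sensing ball has $\int\Phi\,|ds|\ge d_{ik}+\kappa$.

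For such an edge, the straight segment meets no third ball and attains

$$d_{ik}=\lambda\big(|x_i-x_k|-(r_i+r_k)/2\big).$$

A *convoy* is a periodic policy of the following form. One agent follows a tour along straight segments at full speed, and dwells for a fixed time at each target. The other agents follow the same trajectory, delayed by successive multiples of $1/N$ of the lap time.

The corresponding schedule dwells for $p_iT$ at target $i$, and the delay between agents is $T$. Each $Z_i$ is then a sawtooth of period $T$ and height $p_i(1-p_i)T$. Define

$$c_i=\frac{w_ip_i^2(1-p_i)^2}{12},\qquad T_0=\Big(\frac D{2\sum_ic_i}\Big)^{1/3},\qquad V_{\rm tour}=3T_0^2\sum_ic_i.\tag{15}$$

On a shortest tour the schedule costs $T^2\sum_ic_i+D/T$. The minimum of this expression is $V_{\rm tour}$, attained at $T=T_0$.

For any tour, we call the limit path with $T=T_0$, zero-mean $Z$ and $\xi^\perp=0$ its *ideal convoy*. By Assumption 4, the $M$ moves in one period occur at distinct times.

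Both $V^*$ and $V_{\rm tour}$ make sense with $d$ replaced by any symmetric matrix $\tilde d$ with zero diagonal and positive off-diagonal entries. We say that *tours are robustly optimal* if $V^*(\tilde d)=V_{\rm tour}(\tilde d)$ for every such $\tilde d$ near $d$.

**Theorem 2.** *Let $\beta=0$, and let Assumptions 1–5 hold.*

*(a) If tours are robustly optimal, then for every sufficiently large $v$ a convoy on a shortest tour minimizes (4) over all policies. Moreover,*

$$J^*=J_0+V_{\rm tour}\,v^{-2/3}+O(1/v).$$

*(b) If $V^*<V_{\rm tour}$, then for every sufficiently large $v$ no convoy is optimal.*

The only case left undecided is that in which $d$ lies on the boundary of the set $\{\tilde d:V^*(\tilde d)=V_{\rm tour}(\tilde d)\}$.

### B. Policies Close to a Convoy

We first simplify an arbitrary policy by the monotonicity argument of [1, Prop. 4]. A *visit* runs from an agent's first entry into a sensing ball to its last exit before it meets another ball.

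If a visit to target $i$ lasts at least $2r_i/v$, replace it by radial motion at full speed, a dwell at $x_i$, and radial motion to the same exit point. The trajectory now alternates between dwells and *transfers*. If a transfer joins the ends of an edge of a shortest tour and contains no intermediate visit, replace it by the straight segment at full speed, with the same departure time. We call such a transfer *direct*. These changes do not decrease any $\eta_i(t)$, so we consider only policies of this form.

The price of a transfer is its contribution $\varepsilon^{-2}\int\Phi\,dq$ to $\int e\,dq$. After decreasing $\kappa$, we have the following facts.

- A transfer from $i$ to $k$ has price at least $\max(d_{ik},\kappa)$. This includes *loops*, for which $k=i$.
- Along an edge of a shortest tour, a transfer that is not direct has price at least $d_{ik}+\kappa$.
- The duration of a transfer in $q$ is at most $C\varepsilon^2$ times its price. Indeed, every short visit inside it follows a crossing of the space between two balls, where $\Phi=\lambda$.

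For the second fact, an intermediate visit either meets a third ball or forces an additional round trip between the balls of $i$ and $k$. It follows that Lemma 3 holds with the transfers as moves and their limiting prices as prices. We use that version in the rest of this section.

A *round* is the interval between two consecutive departures from target 1. It is a *$\delta$-round of the tour $\mathcal H$* if two conditions hold:

- it has the same initial occupancy and the same list of moves as a round of the ideal convoy of $\mathcal H$;
- its initial state $\xi$, its relative departure times and its length are within $\delta$ of the ideal ones.

For $\varepsilon>0$ we also require that $\mathcal H$ be a shortest tour, that all agents start the round at targets, and that all transfers be direct. For limit paths, loops are ignored in this definition.

**Lemma 4.** *There are $\delta_1>0$ and numbers $V_\varepsilon=V_{\rm tour}+O(\varepsilon)$ such that, for small $\varepsilon$:*

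*(a) some convoy on a shortest tour has $J=J_0+\varepsilon^2V_\varepsilon$;*

*(b) every string of consecutive $\delta_1$-rounds of one shortest tour satisfies*

$$\int(e-V_\varepsilon)\,dq\ge-C\|\xi_{\rm end}-\xi_{\rm start}\|.$$

*Proof.* See Appendix B. ∎

The bound in (b) does not deteriorate with the number of rounds. It remains to show that leaving the neighborhood of a convoy has a definite cost.

### C. The Cost of Leaving a Convoy

Put $m_i=p_i(1-p_i)T_0/2$ and $y_i=2c_iT_0^3$. Then $\sum_iw_im_i^2=V_{\rm tour}$ and $\sum_iy_i=D$. Define

$$\varphi_i(z)=\frac{w_i}{p_i(1-p_i)}\int_0^z(m_i^2-u^2)_+\,du.$$

This function increases from $-y_i/2$ at $z=-m_i$ to $y_i/2$ at $z=m_i$, and it is constant beyond these points.

On a limit path, let $n_i$ be the number of agents at target $i$. Set $S=\sum_iS_i$, where $S_i=(1-p_i)\varphi_i(Z_i)$ if $n_i=0$, and $S_i=-p_i\varphi_i(Z_i)$ otherwise. The *defect* of the path on an interval is

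$$B=\int\big(\|\xi\|^2-V_{\rm tour}\big)dq+\sum_{\text{moves }i\to k,\ k\ne i}\frac{y_i+y_k}2-(S_{\rm end}-S_{\rm start}).\tag{16}$$

Since $dZ_i/dq=n_i-p_i$, differentiating $S$ shows that $B$ is a sum of nonnegative terms:

- the integral of
$$\|\xi^\perp\|^2+\sum_iw_i(Z_i^2-m_i^2)_++\sum_iw_i(m_i^2-Z_i^2)_+\frac{(n_i-1)_+}{1-p_i};$$
- the term $y_i/2-\varphi_i(Z_i)$ for each departure that leaves target $i$ empty;
- the term $y_i/2+\varphi_i(Z_i)$ for each arrival at an empty target $i$;
- the term $y_i/2$ for every other departure from or arrival at target $i$.

Let $W=(N+2)T_0$. As $S$ is bounded, an interval of length $W$ contains at most $C(1+B)$ moves other than loops.

**Lemma 5.** *For every $\delta>0$ there is $b(\delta)>0$ with the following property. If $B\le b(\delta)$ on an interval of length at least $W$, then the rounds in that interval are $\delta$-rounds of a single tour. They cover the interval except for at most $2T_0$ at each end. The number $b(\delta)$ can be chosen locally uniformly in $(p,w,D)$.*

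*Proof.* Suppose first that $B=0$ on an interval of length $W$. Then $\xi^\perp=0$, $|Z_i|\le m_i$, and no target holds two agents. Arrivals occur only at $Z_i=-m_i$, and departures only at $Z_i=m_i$. Thus target $i$ is reached every $T_0$ time units and is occupied for $p_iT_0$ each time.

Follow one agent from its first move until it first repeats a target. This happens within time $(N+1)T_0$. The closed part of its route lasts a multiple of $T_0$, so its targets have an integer total load. By Assumption 4, they form a tour $\mathcal H$.

The same assumption shows that the arrival times at different targets are distinct modulo $T_0$. Any agent that leaves $i$ must therefore go to the successor of $i$ in $\mathcal H$. Hence the path is a piece of the ideal convoy of $\mathcal H$.

Now take paths with $B\to0$ on intervals of length $W$, allowing the parameters to converge as well. Their states and their numbers of moves are bounded. Along a subsequence, the list of moves is constant and the initial states and move times converge. The limit has $B=0$. This proves the claim for length $W$, and longer intervals follow by overlapping. ∎

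Define the *action* $\mathcal A$ of a limit path as its cost minus $V_{\rm tour}$ times its length. Let $E\ge0$ be the sum, over its moves, of the amount by which the price exceeds $d$.

**Lemma 6.** *Suppose that tours are robustly optimal. There are $\theta>0$ and a function $\psi$ on the shortest tours such that every limit path on a bounded interval satisfies*

$$\mathcal A\ge\theta B+E-C.\tag{17}$$

*Suppose in addition that its two ends have the occupancies of the starts of ideal rounds of shortest tours $\mathcal H_1$ and $\mathcal H_2$, and that the states there are within a small $\delta$ of the ideal ones. Then*

$$\mathcal A\ge\theta B+E+\psi(\mathcal H_2)-\psi(\mathcal H_1)-C\delta.\tag{18}$$

*Proof.* For $i\neq k$, define $\tilde d$ by

$$d_{ik}=(1-\theta)\tilde d_{ik}+\theta(y_i+y_k)/2.$$

Since $\sum_iy_i=D$, the matrices $\tilde d$ and $d$ have the same shortest tours, of the same length $D$. For small $\theta>0$, robustness therefore gives $V^*(\tilde d)=V_{\rm tour}$. Let $\tilde{\mathcal A}$ be the action computed with prices $\tilde d$. Then

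$$\mathcal A=(1-\theta)\tilde{\mathcal A}+\theta(B+S_{\rm end}-S_{\rm start})+E.\tag{19}$$

To bound $\tilde{\mathcal A}$ from below, discard $\xi^\perp$ and project $Z$ $w$-orthogonally onto the hyperplane $\sum_iZ_i=0$. This preserves the dynamics and the ideal states, and it cannot increase $\tilde{\mathcal A}$.

A path that returns to its initial occupancy and state has $\tilde{\mathcal A}\ge0$, because repeating it produces a schedule. Any two states in a bounded part of the hyperplane can be joined with bounded action, because $p$ is interior to the simplex of occupancy vectors.

Given any path, close its portion between the first and last times at which $|Z|_w^2\le V_{\rm tour}$. The remaining portions have nonnegative action. Thus $\tilde{\mathcal A}\ge-C$, and (19) gives (17).

Next, fix the initial state of one ideal round. Let $\tilde\psi(\mathcal H)$ be the infimum of $\tilde{\mathcal A}$ over paths from that state to the start of the ideal round of $\mathcal H$. This is finite. By concatenation, every path between the ideal states of $\mathcal H_1$ and $\mathcal H_2$ has $\tilde{\mathcal A}\ge\tilde\psi(\mathcal H_2)-\tilde\psi(\mathcal H_1)$.

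Errors of size $O(\delta)$ at the endpoints are removed by adding one round at each end. Delaying a move $i\to k$ increases $Z_i$ and decreases $Z_k$ by the same amount. For the $M-1$ interior moves of a round, these directions span the hyperplane, so shifts of size $O(\delta)$ suffice. An ideal round has $\tilde{\mathcal A}=0$, so the added action is $O(\delta)$.

Now (18) follows from (19), with $\psi=(1-\theta)\tilde\psi+\theta S$ and $S$ evaluated at the ideal state. ∎

### D. Proof of the Optimality Criterion

*Proof of Theorem 2(a).* Put $b=b(\delta_1/2)$ and $g=\min(\theta b,\kappa)/4$. Fix $\delta<\delta_1$, small enough that every $O(\delta)$ term below is less than $\min(g,b/2)$. We then take $\varepsilon$ small in terms of $\delta$.

An *anchor* is a string of $N+2$ consecutive $\delta$-rounds of one shortest tour. Take each maximal string of $\delta_1$-rounds of one tour that contains an anchor, and trim it to run from its first anchor to its last, if there is a last. We call the trimmed strings *runs*, and the intervals between consecutive runs *gaps*.

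**Step 1: long intervals without anchors.** For every constant $C_1$ there is a length $W_1$ such that, for small $\varepsilon$, every interval of length at least $W_1$ without an anchor satisfies

$$\int(e-V_\varepsilon)\,dq\ge C_1.$$

Suppose not. Lemma 3(b) then gives a limit path on $(0,\infty)$ whose action on every $(0,n)$ is nonpositive. By (17), its total $B$ and total $E$ are finite. By Lemma 5, its late rounds approach the ideal round of a single tour $\mathcal H$.

Each late round adds $D_{\mathcal H}-D+o(1)$ to the action, where $D_{\mathcal H}$ is the length of $\mathcal H$. Therefore $\mathcal H$ is a shortest tour. The tail of $E$ is less than $\kappa$, so late rounds contain no loops and their transfers are direct. The approximating intervals consequently contain anchors, which is a contradiction.

**Step 2: gaps.** For small $\varepsilon$, every gap from a run of $\mathcal H_1$ to a run of $\mathcal H_2$ satisfies

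$$\int(e-V_\varepsilon)\,dq\ge\psi(\mathcal H_2)-\psi(\mathcal H_1)+g.\tag{20}$$

Suppose that (20) fails along a sequence $\varepsilon\to0$. By Step 1, these gaps have bounded lengths. Apply Lemma 3(a) to each gap together with its two adjacent anchors.

On the limiting gap, (18) gives $\theta B+E\le2g$. Hence $B\le b/2$ and $E\le\kappa/2$ there. On the anchors $B=O(\delta)$, so $B\le b$ on the whole interval.

Lemma 5 shows that the gap and its neighboring rounds are $(\delta_1/2)$-rounds of one tour. Since $E<\kappa$, there are no loops and all transfers are direct. For small $\varepsilon$, the two runs therefore belong to the same maximal string. This contradiction proves (20).

**Step 3: summation.** A complete run starts and ends within $O(\delta)$ of the same ideal state. By Lemma 4(b), it contributes at least $-g$ to $\int(e-V_\varepsilon)\,dq$. By (20), the next gap compensates for this loss, and the terms in $\psi$ telescope.

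The initial piece and the final incomplete piece have contributions bounded below, by Lemma 4(b), Step 1 and $e\ge0$. Thus $\int_0^q(e-V_\varepsilon)\,dq$ is bounded below uniformly in $q$. Every policy therefore has $J\ge J_0+\varepsilon^2V_\varepsilon$, and the convoy of Lemma 4(a) attains this bound. ∎

*Proof of Theorem 2(b).* Suppose that convoys are optimal along a sequence $\varepsilon\to0$. By Theorem 1, their means of $e$ converge to $V^*$. Let $T_\varepsilon$ be the delay between agents, measured in $q$.

Travel contributes at least $D/T_\varepsilon$ to the mean of $e$, so $T_\varepsilon$ is bounded away from zero. It is also bounded above. Otherwise there would be arbitrarily long intervals with no transfer and bounded mean of $e$. This contradicts Lemma 3(b), since $n_i-p_i\ne0$.

Along a subsequence, $T_\varepsilon\to T$ and the steady states converge to a periodic limit path. Periodicity forces the dwell time at target $i$ to be $p_iT$. Hence $V^*\ge T^2\sum_ic_i+D/T\ge V_{\rm tour}$, which is a contradiction. ∎

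### E. Explicit Instances

**Proposition 2.** *Let Assumptions 1–5 hold, and suppose that*

$$d_{ik}\ge\frac{c_i+c_k}{2\sum_lc_l}\,D\qquad\text{for all }i\ne k.\tag{21}$$

*Then Assumptions 1–5 hold and tours are robustly optimal on a neighborhood of this instance in the space of positions, radii and system matrices.*

*Proof.* The quantities $p$, $w$ and $\lambda$ depend continuously on the data, by strict convexity of (5). A small change of positions and radii is realized by a bi-Lipschitz map close to the identity that is a similarity on each ball. All path costs thus change by a factor close to one, and the assumptions persist.

Consider a nearby instance and a nearby matrix $\tilde d$. Both routing values are homogeneous of degree $2/3$ in $\tilde d$, so we may normalize its shortest tour to have the length $D$ of that instance. Condition (21) says that $d_{ik}\ge(y_i+y_k)/2$. Hence the numbers

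$$\Delta_{ik}=\tilde d_{ik}-(y_i+y_k)/2$$

are at least $-\alpha$, with $\alpha$ as small as we wish. Their sum around any tour is nonnegative.

By (16), the cost of a schedule minus $V_{\rm tour}$ is the mean rate of $B+\sum_{\text{moves}}\Delta_{ik}$. Fix a small $\delta$ and divide time into intervals $I$ of length $W$. Let $I^+$ be $I$ together with its two neighbors.

If $B(I^+)\le b(\delta)$, then by Lemma 5 each move in $I$ belongs to a round whose moves form a tour. Otherwise $I$ contains at most $CB(I^+)$ moves. The moves outside such rounds thus occur at a rate of at most $C$ times that of $B$. For $\alpha<1/C$, the mean rate of $B+\sum\Delta_{ik}$ is nonnegative, so $V^*(\tilde d)=V_{\rm tour}(\tilde d)$. ∎

**Corollary 1.** *Let $\beta=0$, and let Assumptions 1 and 2 hold. A convoy on a shortest tour is exactly optimal for all large $v$ in each of the following cases, and for all sufficiently close instances:*

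*(a) one agent and two targets with disjoint sensing balls and positive loads;*

*(b) $M$ identical targets of radius $r$ and minimum spacing $\ell>2r$, provided that the pairs at distance $\ell$ contain a Hamiltonian cycle, $N<M$ and $\gcd(N,M)=1$.*

*Proof.* In (a), Assumption 5 is vacuous and (21) is an equality.

In (b), symmetry and uniqueness give $p_i=N/M$, so Assumption 4 holds. The balls of radius $\ell/2$ around the targets have disjoint interiors. Every path between two targets therefore costs at least $\lambda(\ell-r)$, and at least $\lambda(\ell-2r)$ more if it meets a third sensing ball. Thus $D=M\lambda(\ell-r)$, and both Assumption 5 and (21) hold.

In both cases, apply Proposition 2 and Theorem 2. ∎

For example, take scalar targets in case (b) with $A_i=0$ and $Q_i=G_i=1$, and write $\rho=N/M$. Then $\lambda=\rho^{-3/2}/2$ and $w_i=3\lambda$, so

$$J^*=\frac M{\sqrt\rho}+\frac{3M}{8\rho^{3/2}}\Big(\frac{2\rho(1-\rho)(\ell-r)}v\Big)^{2/3}+O(1/v).$$

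The alternative $V^*<V_{\rm tour}$ also occurs. Take one agent, two nearby identical targets, and a third identical target far away. Alternating many times within the pair nearly halves the heights of its two sawteeth. The added travel is negligible once the third target is distant enough.

Finally, dividing the targets among the agents, as in an MTSP solution, causes a loss that no speed removes.

**Proposition 3.** *Let Assumptions 1–4 hold with $N\ge2$. There is $c>0$, independent of $v$ and $\beta$, such that $J\ge J_0+c$ whenever each target is sensed by at most one agent.*

*Proof.* The entries of $\bar\eta$ sum to at most one over each agent's group of targets, and they vanish outside the groups. If $p$ satisfied these constraints, every group would have load exactly one, contrary to Assumption 4. There are finitely many groupings, so $|\bar\eta-p|$ is bounded away from zero. The claim follows from (9). ∎

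## V. Fourier Curves with Unbounded Speed

We now take $v=\infty$. Let $J_K^*$ be the infimum of $J$ over trajectories whose coordinates are trigonometric polynomials of degree at most $K$, with an arbitrary common period. This is the family used in the multidimensional simulations of [1].

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that (14) fails, so that $V^*>0$. There are $c,C>0$ such that, for all sufficiently large $K$ and sufficiently small $\beta\ge0$,*

$$c\big(\beta^{1/3}+1/K\big)\le J_K^*-J_0\le C\big(\beta^{1/3}+1/K\big).$$

*Proof.* **Lower bound.** Theorem 1 supplies the term $c\beta^{1/3}$. For the other term, choose a small $\delta$ such that the $2\delta$-neighborhoods of the components are disjoint. Outside the $\delta$-neighborhoods, $\Phi$ is bounded below by a positive constant.

Suppose that each agent meets at most one $\delta$-neighborhood. By (8), $\bar\eta$ is then within $C\delta+C_\delta(J-J_0)$ of a set of the form (14). For small $\delta$, (9) forces $J-J_0\ge c$.

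Otherwise some agent $j$ crosses a shell of width $\delta$ on which $\Phi\ge c$. Normalize the period to one and put $\varrho=\max|s_j|$. Bernstein's inequality [13] bounds the speed of this agent by $2\pi K\varrho$. Let the ball of radius $\varrho_0$ about the origin contain all sensing regions.

- If $\varrho\le2\varrho_0$, the crossing takes a fraction at least $c/K$ of the period.
- If $\varrho>2\varrho_0$, the agent stays outside that ball for a fraction at least $1/(4\pi K)$ of the period.

In both cases, (8) gives $J-J_0\ge c/K$.

**Upper bound.** Let $n=\min(K,\lfloor\beta^{-1/3}\rfloor)$, with $n=K$ if $\beta=0$, and put $\varepsilon=n^{-1/2}$. A Jackson kernel of degree at most $n$ is nonnegative and has unit mass, first absolute moment $O(1/n)$ and supremum $O(n)$ [13].

Convolve a fixed schedule $\sigma$ of period one with this kernel. The resulting curves satisfy

$$\int_0^1|s_j-\sigma_j|\,dq=O(1/n),\qquad\int_0^1|ds_j/dq|^2\,dq=O(n).$$

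Run them with period $\varepsilon$. Since $\Phi$ and $\Gamma$ are Lipschitz, the mean of $\Phi(s_j)$ is $O(1/n)$, and the mean of $\eta$ is $p+O(\varepsilon^2)$. By Lemma 2, the mean of $\sum_iL_i$ is $O(1/n)$. The effort term is $O(\beta n/\varepsilon^2)=O(\beta n^2)=O(1/n)$. Equation (8) completes the proof. ∎

Thus a number of harmonics of order $\beta^{-1/3}$ is necessary and sufficient to reach the optimal order of the excess cost. A single fixed schedule of moves and dwells, suitably rescaled, reaches that order for every small $\beta$.

## VI. Conclusion and Future Work

For highly mobile agents, persistent monitoring separates into two problems. Static allocation determines the loads and the sites. A routing problem then determines the visiting order and the second term of the optimal cost. Under Assumptions 3–5, with bounded speed and no effort penalty, this routing problem also decides, up to a boundary case, whether a convoy is exactly optimal at large speeds.

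Several questions remain. Our speed thresholds and neighborhoods come from compactness, and we have not quantified their dependence on $M$ and $N$. We do not give an efficient algorithm for (12) in general. Exact optimality is open for effort penalties, for overlapping sensing regions, and for periodic routes that visit some targets more often than others.

## Appendix A: Averaging and Compactness

*Proof of Lemma 2.* We drop the target index. Let $Z_\varepsilon$ be the zero-mean primitive of $\eta^\varepsilon$ minus its mean. Let $U_\varepsilon$ be the zero-mean primitive of $Z_\varepsilon$. Both are uniformly bounded, and $Z_\varepsilon\to Z$ uniformly. Put

$$\zeta=\xi-Z_\varepsilon G+\varepsilon U_\varepsilon\mathcal LG.$$

By (13), $d\zeta/dq=-\varepsilon\mathcal L\zeta+O(\varepsilon^2)$ as long as $\|\zeta\|\le1$. The operator $-\mathcal L$ is Hurwitz. Variation of constants therefore shows that the solution with $\zeta(0)=0$ satisfies $\zeta=O(\varepsilon)$ for all time.

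For this solution $\xi\to ZG$ uniformly, and hence $\varepsilon^{-2}L\to wZ^2$ uniformly. Every other solution has the same long-run mean, by the convergence property in Section II. That property applies even if $\eta^\varepsilon\equiv0$ for arbitrarily small $\varepsilon$, since then the load is zero and $A$ is Hurwitz. ∎

*Proof of Lemma 3.* (a) Since $e\ge c\|\xi\|^2$, the states are bounded in $L^2$. The last two terms of (13) therefore tend to zero in $L^1$, while the first is bounded.

Along a subsequence, $\xi$ converges uniformly and each $\Gamma(s_j)$ converges weakly to some $g_j$. The limit has constant $\xi^\perp$ and satisfies $dZ/dq=\sum_jg_j-p$. Also, $\varepsilon^{-2}\int\sum_iL_i\,dq$ converges to $\int\|\xi\|^2dq$.

Choose $\delta_\varepsilon\to0$ so slowly that $\Phi\ge\varepsilon$ outside the $\delta_\varepsilon$-neighborhood of $\mathcal Z$. Each agent spends time $O(\varepsilon)$ outside that neighborhood. Label the agent by the last component whose neighborhood it met, or initially by the first one it meets.

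A change of label from $a$ to $b$ contributes at least $d(a,b)-o(1)$ to the agent terms of $\int e\,dq$. The number of changes is thus bounded. Along a further subsequence, their list is constant and their times converge. Assign the price $d(a,b)$ to each. Between these times, continuity of $\Gamma$ places $g_j$ in the required convex hull. The cost bound follows.

(b) Fix an integer $n_0$ and a number $\alpha>0$. We claim that, for small $\varepsilon$, the given interval contains a subinterval $[k,k+n_0]$ such that

$$\int_k^{k+n}e\,dq\le(V+\alpha)n\qquad\text{for }n=1,\dots,n_0.$$

Otherwise, consecutive intervals with mean greater than $V+\alpha$ would cover all but a length $n_0$ of the given interval. Since $e\ge0$, this contradicts the hypothesis. Now let $n_0\to\infty$ and $\alpha\to0$ slowly, and apply (a) with a diagonal argument. ∎

## Appendix B: Proof of Lemma 4

Fix a shortest tour. A round near its ideal round is determined by

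$$\chi=(\xi,q_1,\dots,q_M),$$

where $\xi$ is the initial state, $0=q_0<q_1<\dots<q_{M-1}$ are the departure times, and $q_M$ is the length. Let $\chi_0$ be the ideal value, and let $\xi^+$ be the final state.

During the $k$-th transfer, $\eta$ is a fixed piecewise linear function of $(q-q_k)/\varepsilon^2$. Between transfers it is constant. Rescaling time in each transfer shows that $\xi^+$ and $\int e\,dq$ are smooth in $(\chi,\varepsilon)$ near $(\chi_0,0)$. The transfers have total price $D$.

**The periodicity constraint.** Let $\mathcal V=\{(z_iG_i)_i:\sum_iz_i=0\}$, and let $\Pi$ be a linear projection with kernel $\mathcal V$. At $\varepsilon=0$ we have $\xi^+-\xi\in\mathcal V$. Therefore

$$h(\chi,\varepsilon)=(I-\Pi)(\xi^+-\xi)+\varepsilon^{-1}\Pi(\xi^+-\xi)$$

extends smoothly to $\varepsilon=0$. For $\varepsilon>0$, it vanishes exactly when $\xi^+=\xi$. By (13),

$$h(\chi,0)=\Big(G_i\int_0^{q_M}(n_i-p_i)\,dq\Big)_i-\Pi\mathcal L\int_0^{q_M}\xi(q)\,dq.$$

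This vanishes at $\chi_0$, because the ideal sawteeth are periodic with mean zero.

Its derivative in $\chi$ at $\chi_0$ is surjective. Varying the initial state produces the whole range of $\Pi$, since $\mathcal L=(\mathcal L_i)$ is invertible. Varying $q_1,\dots,q_{M-1}$ produces $\mathcal V$ modulo that range, since the corresponding moves form a spanning path.

**A locally convex cost.** Let $\hat\varphi_i$ be the cubic obtained by omitting the positive part in the definition of $\varphi_i$. Form $S$ with $\hat\varphi_i$ in place of $\varphi_i$. Let $\hat S(\xi)$ be the average of its values for the occupancies just before and just after the move out of target 1. For a number $V$ and a multiplier $\mu$, define

$$\mathcal R=\int_0^{q_M}(e-V)\,dq-\hat S(\xi^+)+\hat S(\xi)+\langle\mu,h\rangle.$$

Take $\varepsilon=0$, $V=V_{\rm tour}$ and $\mu=0$. The computation following (16) gives

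$$\mathcal R=q_M\|\xi^\perp\|^2+{\sum_{i\to k}}^{*}\Big(\frac{y_i}2-\hat\varphi_i(Z_i)+\frac{y_k}2+\hat\varphi_k(Z_k)\Big).$$

The sum runs over the moves at $q_0,\dots,q_M$, and the star indicates that the first and last have weight $1/2$. Moreover,

$$\frac{y_i}2-\hat\varphi_i(z)=\frac{w_i(z-m_i)^2(z+2m_i)}{3p_i(1-p_i)},$$

and $\hat\varphi_i$ is odd. Hence $\mathcal R$ and its gradient vanish at $\chi_0$, and its Hessian there is positive semidefinite.

Consider a direction in the kernel of this Hessian. It leaves unchanged $\xi^\perp$ and the value of $Z_i$ at each arrival at or departure from target $i$. Between consecutive such events, $Z_i$ has a fixed nonzero slope, so their time differences are unchanged too. These differences connect all of $q_0,\dots,q_M$ along the tour. Thus every $q_k$ is unchanged, and so is the initial value of $Z$. The Hessian is therefore positive definite.

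**Perturbation.** Consider the equations

$$\nabla_\chi\mathcal R=0,\qquad h=0,\qquad\mathcal R=0$$

in the unknowns $(\chi,\mu,V)$. At $\varepsilon=0$ they have the solution $(\chi_0,0,V_{\rm tour})$.

Their Jacobian there is nonsingular. The last equation linearizes to $-T_0\,dV=0$. The other two then have a saddle-point matrix with a positive definite Hessian and a surjective constraint derivative. The implicit function theorem gives a smooth solution with

$$\chi_\varepsilon=\chi_0+O(\varepsilon),\qquad\mu_\varepsilon=O(\varepsilon),\qquad V_\varepsilon=V_{\rm tour}+O(\varepsilon).$$

Since $h=0$ and $\mathcal R=0$ at $\chi_\varepsilon$, repeating this round gives a convoy whose steady-state mean of $e$ is $V_\varepsilon$. This proves (a).

For small $\varepsilon$, the function $\chi\mapsto\mathcal R$ with $\mu=\mu_\varepsilon$ and $V=V_\varepsilon$ is convex on a fixed neighborhood of $\chi_0$. It has a critical point of value zero there, so it is nonnegative on every $\delta_1$-round, for some fixed $\delta_1>0$.

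Because $\mu_\varepsilon=O(\varepsilon)$, the term $\langle\mu_\varepsilon,h\rangle$ is a linear function of $\xi^+-\xi$ with uniformly bounded norm. When we sum $\mathcal R\ge0$ over a string of rounds, this term and the terms in $\hat S$ telescope. This proves (b) for the chosen tour.

Finally, take the least $\delta_1$ and the least $V_\varepsilon$ over the finitely many shortest tours. Decreasing $V_\varepsilon$ preserves (b), so both statements hold. ∎
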